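\documentclass[journal, onecolumn, a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\tm}{\tilde{m}}
\newcommand{\BEC}{\mathrm{BEC}}
\newcommand{\cc}{\mathrm{CC}}
\newcommand{\pe}{\mathrm{P}_{\mathrm{e}}}
\newcommand{\capint}{\mathrm{C}_{\mathrm{I}}}
\newcommand{\capsh}{\mathrm{C}_{\mathrm{Sh}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{A simple lower bound on the interactive capacity \\ of the erasure channel via transition signalling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{interactive capacity} of a noisy channel is the best rate at which two parties can reliably simulate an interactive protocol over it. For alternating protocols, Aggarwal and Mukherjee (2024) proved that the interactive capacity of the binary erasure channel is at least $0.104$ times its Shannon capacity.

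We give a short, self-contained proof of their theorem in the same model, with the constant raised to $1/4$. In our simulation each party repeatedly transmits a pair of bits, and signals a new message bit $b$ by flipping position $b$ of the pair. Progress then depends on a single transmitted bit escaping erasure. The analysis consists of one invariant and Chebyshev's inequality, and it treats all erasure probabilities at once.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that Alice and Bob wish to run an \emph{alternating} protocol, in which they take turns sending one bit, but the links between them are noisy. Since each bit may depend on all the earlier ones, they cannot simply encode their messages in long blocks. Schulman \cite{S96} showed that a constant-factor increase in communication nevertheless suffices for reliable simulation. The best rate of such a simulation is the \emph{interactive capacity} of the channel.

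It is natural to ask how much of the Shannon capacity survives interaction. Ben-Yishai, Kim, Ordentlich and Shayevitz \cite{BKOS21} proved that a universal fraction does for all binary memoryless symmetric channels; for alternating protocols their fraction is $0.0604$. Aggarwal and Mukherjee \cite[Theorem~1]{AM24} raised it to $0.104$ for $\BEC(\epsilon)$, the binary channel that erases each bit independently with probability $\epsilon$.

\subsection{Results}\label{sec:results}

We give a simpler proof of the theorem of Aggarwal and Mukherjee. It also yields a better constant.

\begin{theorem}\label{th:main}
For every $\epsilon\in(0,1)$, the interactive capacity $\capint(\epsilon)$ of $\BEC(\epsilon)$ for alternating protocols and its Shannon capacity $\capsh(\epsilon)=1-\epsilon$ satisfy
\[
\capint(\epsilon)\geq \tfrac14\,\capsh(\epsilon).
\]
In particular, $\capint(\epsilon)\geq 0.104\,\capsh(\epsilon)$.
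\end{theorem}

As in \cite{AM24}, the simulation is deterministic, its length and order of speaking are fixed in advance, and a sender is not told which of its bits were erased. The proof also recovers the $\epsilon$-dependent bound of \cite[Theorem~2]{AM24}; see Theorem~\ref{th:strong} below.

A protocol with any fixed order of speaking becomes alternating after at most one dummy bit is inserted before each of its bits. If capacity is defined over all such protocols, Theorem~\ref{th:main} therefore gives the constant $1/8$. The corresponding constants are $0.052$ in \cite{AM24} and $0.0302$ in \cite{BKOS21}.

\subsection{Techniques}\label{sec:technique}

In the simulation of \cite{AM24}, each round carries a message bit and a parity bit, and the receiver discards the pair unless both bits arrive. The proof there has three parts. A case analysis first tracks the lengths and parities of the two estimated transcripts. Their growth is then modelled by a Markov process with rewards, whose mean is found with generating functions and whose deviations are controlled by a Hoeffding inequality for Markov chains. The resulting rate is only of order $(1-\epsilon)^2$ as $\epsilon\to1$, so the third part reduces very noisy channels to less noisy ones by a repetition code with a numerically chosen threshold. A sharper analysis could not remove this last part, because only a fraction $(1-\epsilon)^2$ of the pairs arrive intact.

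We change the meaning of the two bits. A party transmits the parity of the number of zeros it has spoken, and the parity of the number of ones it has spoken. Speaking a new bit $b$ thus flips position $b$ of the pair and leaves the other position alone. A receiver who sees the flipped bit learns two things from it: the change shows that there is a new message, and the position of the change is the message. It does not matter whether the other bit was erased.

An attempt to deliver a message now succeeds with probability $1-\epsilon$, which is the Shannon capacity itself, so no channel reduction is needed. Moreover, we let a party prepare its reply as soon as it hears a new bit, so that exactly one bit is awaiting delivery at all times. This single invariant replaces the case analysis. Finally, we count rounds per delivered bit instead of delivered bits per round. These waiting times are independent, so Chebyshev's inequality replaces the Markov chain analysis.

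\subsection{Related works}\label{sec:rel}

Repeating a message until the other party's reply acknowledges it is a classical idea; see the alternating bit protocol of Bartlett, Scantlebury and Wilkinson \cite{BSW69}. In interactive coding it was used against adversarial erasures by Efremenko, Gelles and Haeupler \cite{EGH16}, whose scheme is the starting point of \cite{AM24}, and by Gelles and Iyer \cite{GI18}. The scheme of \cite{GI18} also sends a message bit with a parity bit, and its analysis rests on an invariant \cite[Lemma~3.3]{GI18} similar in spirit to ours. We keep the retransmission principle of these works and the alternating two-bit rounds of \cite{GI18,AM24}. Gupta and Zhang \cite{GZ21} use a different retransmission scheme, built from blocks and explicit changes of role, to reach the optimal resilience against adversarial erasures over a binary alphabet.

The encoding is borrowed from asynchronous circuit design, where sending a bit as a transition on one of two wires is called \emph{two-phase dual-rail} or \emph{transition} signalling \cite[Chapter~2]{SF01}. Summing geometric waiting times is the standard way to analyse stop-and-wait retransmission. Our contribution is the observation that this encoding makes progress depend on only one channel use, and the resulting proof of Theorem~\ref{th:main}.

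A separate line of work concerns vanishing noise. Kol and Raz \cite{KR13} studied the binary symmetric channel in this regime, and Gelles and Haeupler \cite{GH17} gave randomised simulations of alternating protocols whose rate tends to $1$ as the fraction of erasures tends to $0$. Our simulation does not compete with theirs for small $\epsilon$. We refer to \cite{Gelles17} for a survey.

\subsection{Notation and organization}\label{sec:org}

We write $m^j=(m_1,\ldots,m_j)$ for a prefix of a sequence $m$, with $m^0$ the empty string. The two entries of a pair $s$ are $s[0]$ and $s[1]$.

Section~\ref{sec:prelim} recalls the model and states a bound stronger than Theorem~\ref{th:main}. Section~\ref{sec:alg} gives the simulation, and Section~\ref{sec:proof} analyses it. Section~\ref{sec:main} deduces Theorem~\ref{th:main}, and Section~\ref{sec:conc} concludes.

\section{Problem description and results}\label{sec:prelim}

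We use the model of \cite{AM24}. Alice ($A$) and Bob ($B$) hold inputs $x_A$ and $x_B$. An alternating protocol $\pi$ of communication complexity $\cc(\pi)=n_0$ determines a \emph{transcript} $m^{n_0}\in\{0,1\}^{n_0}$ by
\[
m_j=\begin{cases}\pi(x_A,m^{j-1}) & \text{if $j$ is odd},\\ \pi(x_B,m^{j-1}) & \text{if $j$ is even}.\end{cases}
\]

A \emph{simulation} $\tpi$ of $\pi$ over $\BEC(\epsilon)$ is a protocol with a fixed number $\cc(\tpi)$ of one-bit transmissions and a fixed, not necessarily alternating, order of speaking. Each transmission is independently replaced by an erasure symbol with probability $\epsilon$, and otherwise arrives unchanged. At the end, each party outputs an estimate of $m^{n_0}$. We write $\pe(\tpi)$ for the probability that at least one estimate is wrong, in the worst case over the inputs.

\begin{definition}\label{def:rate}
A rate $R\geq0$ is \emph{achievable} over $\BEC(\epsilon)$ if every sequence of alternating protocols $\pi_{n_0}$ with $\cc(\pi_{n_0})=n_0$ has simulations $\tpi_{n_0}$ such that $n_0/\cc(\tpi_{n_0})\to R$ and $\pe(\tpi_{n_0})\to0$ as $n_0\to\infty$. The \emph{interactive capacity} $\capint(\epsilon)$ is the supremum of the achievable rates.
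\end{definition}

Theorem~\ref{th:main} is a consequence of the following bound.

\begin{theorem}\label{th:strong}
For every $\epsilon\in(0,1)$, the interactive capacity of $\BEC(\epsilon)$ for alternating protocols satisfies
\[
\capint(\epsilon)\geq\frac{1-\epsilon}{2(1+\epsilon)}.
\]
\end{theorem}

The right-hand side is the value at $q=1-\epsilon$ of the function $\frac{q}{2(2-q)}$, which is strictly increasing on $[0,1]$. The bound of \cite[Theorem~2]{AM24} is the value of the same function at $q=(1-\epsilon)^2$. Theorem~\ref{th:strong} therefore improves on that bound for every $\epsilon\in(0,1)$.

\section{A simulation protocol using transition signalling}\label{sec:alg}

Let $\pi$ be an alternating protocol with $\cc(\pi)=n_0$. We extend it by setting $\pi(x,u)=0$ whenever $u$ has length at least $n_0$, so that $m_j$ is defined for every $j\geq1$.

The simulation $\tpi$ has $\lceil kn_0\rceil$ rounds, where the constant $k$ is chosen in Section~\ref{sec:waiting}. Alice is the sender in odd rounds and Bob in even rounds. Each round consists of two transmissions, so $\cc(\tpi)=2\lceil kn_0\rceil$.

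Each party $P\in\{A,B\}$ stores an estimated transcript $\tm_P$, a pair of bits $s_P$ that it sends in each of its rounds, and a copy $c_P$ of the other party's pair, which may be out of date. When $P$ receives an unerased bit that disagrees with its copy, it appends the \emph{position} of that bit to $\tm_P$, corrects the copy, and prepares its reply. Algorithm~\ref{alg:sim} gives the details.\footnote{Lemma~\ref{lem:progress} shows that at most one position $b$ ever passes the test in line~\ref{line:test}.}

\begin{algorithm}[ht]
\caption{The simulation $\tpi$, as run by party $P\in\{A,B\}$}
\label{alg:sim}
\begin{algorithmic}[1]
\Procedure{Speak}{}
  \State $t\gets\pi(x_P,\tm_P)$
  \State append $t$ to $\tm_P$ and flip $s_P[t]$
\EndProcedure
\Statex
\State $\tm_P\gets$ empty string, \ $s_P\gets(0,0)$, \ $c_P\gets(0,0)$
\State \textbf{if} $P=A$ \textbf{then} \textsc{Speak}
\For{$i=1$ to $\lceil kn_0\rceil$}
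  \If{$P$ is the sender in round $i$}
    \State send $s_P[0]$ and $s_P[1]$
  \Else
    \State receive $y[0]$ and $y[1]$
    \If{for some $b\in\{0,1\}$, $y[b]$ is not erased and $y[b]\neq c_P[b]$}\label{line:test}
      \State append $b$ to $\tm_P$ and flip $c_P[b]$
      \State \textsc{Speak}
    \EndIf
  \EndIf
\EndFor
\State \Return the first $n_0$ bits of $\tm_P$ (padded with zeros if $\tm_P$ is shorter)
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem~\ref{th:strong}}\label{sec:proof}

Fix the inputs $x_A,x_B$. The true transcript $m_1,m_2,\ldots$ is then a fixed sequence, and the erasures are the only source of randomness. Section~\ref{sec:progress} determines exactly when the simulation advances, and Section~\ref{sec:waiting} computes how long this takes.

\subsection{Progress analysis of Algorithm~\ref{alg:sim}}\label{sec:progress}

For $j\geq1$, let $P$ be the party who sends $m_j$ in $\pi$, and let $Q$ be the other party. We say that the simulation is in \emph{stage $j$} if
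\begin{enumerate}
\item[(a)] $\tm_P=m^j$ and $\tm_Q=m^{j-1}$, and
\item[(b)] $c_P=s_Q$, while $c_Q$ differs from $s_P$ in position $m_j$ and only there.
\end{enumerate}

\begin{lemma}\label{lem:progress}
The first round begins in stage $1$. A round that begins in stage $j$ ends in stage $j+1$ if $P$ is the sender and the bit in position $m_j$ is not erased. Otherwise, the round leaves all the stored strings and pairs unchanged.
\end{lemma}

\begin{IEEEproof}
All four pairs start at $(0,0)$. Alice's initial call to \textsc{Speak} appends $m_1$ to $\tm_A$ and flips $s_A[m_1]$, which gives stage $1$.

Suppose that a round begins in stage $j$. By (b), among the four bits of $s_P$ and $s_Q$, only $s_P[m_j]$ disagrees with the other party's copy. Hence the test in line~\ref{line:test} succeeds exactly when this bit is sent and not erased, and then $b=m_j$. If the test fails, nothing changes.

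If it succeeds, $Q$ appends $m_j$ and flips $c_Q[m_j]$, after which
\[
\tm_Q=\tm_P=m^j,\qquad c_Q=s_P,\qquad c_P=s_Q.
\]
Then $Q$ calls \textsc{Speak}, which appends $\pi(x_Q,m^j)=m_{j+1}$ to $\tm_Q$ and flips $s_Q[m_{j+1}]$. This is stage $j+1$, in which $P$ and $Q$ have exchanged roles.
\end{IEEEproof}

By Lemma~\ref{lem:progress} and (a), once the first $n_0$ stages are over, $m^{n_0}$ is a prefix of both estimated transcripts and remains so. Thus both outputs are correct if these stages take at most $\lceil kn_0\rceil$ rounds in total.

\subsection{Waiting time analysis}\label{sec:waiting}

For the analysis, let the loop of Algorithm~\ref{alg:sim} run forever; this does not affect its first $\lceil kn_0\rceil$ rounds. Let $D_j$ be the number of rounds that begin in stage $j$.

\begin{lemma}\label{lem:waiting}
The variables $D_1,\ldots,D_{n_0}$ are independent, and each is distributed as $2G-1$, where $G$ is geometric with $\Pr(G=g)=\epsilon^{g-1}(1-\epsilon)$ for $g\geq1$.
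\end{lemma}

\begin{IEEEproof}
The party who sends $m_j$ in $\pi$ is the sender in the first round of stage $j$. For $j=1$ this is Alice, and for $j>1$ this party was the receiver in the round that ended stage $j-1$. So, by Lemma~\ref{lem:progress}, the stage lasts $2g-1$ rounds exactly when the bit in position $m_j$ is erased in the first $g-1$ odd-numbered rounds of the stage and is not erased in the $g$th.

Now fix $g_1,\ldots,g_{n_0}\geq1$. Prescribing the durations $2g_j-1$ fixes the round in which each stage starts, and the positions $m_j$ are already fixed. The event that $D_j=2g_j-1$ for all $j\leq n_0$ is therefore the event that $\sum_j(g_j-1)$ specified transmissions are erased and $n_0$ other specified transmissions are not. Its probability is $\prod_{j=1}^{n_0}\epsilon^{g_j-1}(1-\epsilon)$. These probabilities sum to one, so they give the whole joint distribution.
\end{IEEEproof}

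\begin{IEEEproof}[Proof of Theorem~\ref{th:strong}]
The variable $G$ has mean $1/(1-\epsilon)$ and variance $\epsilon/(1-\epsilon)^2$. Hence $2G-1$ has mean and variance
\[
\mu=\frac{1+\epsilon}{1-\epsilon},\qquad \sigma^2=\frac{4\epsilon}{(1-\epsilon)^2}.
\]
Choose any $k>\mu$. By Lemma~\ref{lem:waiting} and Chebyshev's inequality, the probability that some output is wrong is at most
\[
\Pr\bigl(D_1+\cdots+D_{n_0}>kn_0\bigr)\leq\frac{\sigma^2}{(k-\mu)^2\,n_0}.
\]
This bound is the same for all inputs and all alternating protocols of length $n_0$, so $\pe(\tpi)\to0$ as $n_0\to\infty$. Since $\cc(\tpi)=2\lceil kn_0\rceil$, the rate $\frac1{2k}$ is achievable. Letting $k$ decrease to $\mu$ gives $\capint(\epsilon)\geq\frac1{2\mu}=\frac{1-\epsilon}{2(1+\epsilon)}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

Since $1+\epsilon\leq2$, Theorem~\ref{th:strong} gives, for every $\epsilon\in(0,1)$,
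\[
\capint(\epsilon)\geq\frac{1-\epsilon}{2(1+\epsilon)}\geq\frac{1-\epsilon}{4}=\frac14\,\capsh(\epsilon),
\]
which is Theorem~\ref{th:main}.

\section{Conclusion}\label{sec:conc}

When a message is encoded as the position of a flip, one surviving bit is enough to deliver it. This reduces the theorem of \cite{AM24} to a sum of independent geometric waiting times, and shows that alternating protocols can be simulated over every binary erasure channel at any rate below a quarter of its Shannon capacity.

We do not claim that $1/4$ is the best constant. Like the simulation of \cite{AM24}, ours uses two transmissions per round even when nothing is erased, so its rate never exceeds $1/2$. The ratio of the bound in Theorem~\ref{th:strong} to $\capsh(\epsilon)$ approaches $1/4$ only as $\epsilon\to1$, so a better constant would have to come from an improvement on very noisy channels.

\end{document}
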